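\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cH{{\mathcal H}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\1{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Capacity of the optimally trained Hopfield network:\\ unbounded for AGS basins, bounded for NLT basins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

In \cite{Sto24}, Stojnic evaluated the capacity of the Hebbian-Hopfield network with $n$ neurons and $m$ random patterns for two notions of a basin of attraction: \textbf{\emph{(i)}} the AGS one, which asks for an energy well near each pattern; and \textbf{\emph{(ii)}} the NLT one, which asks for a barrier above the pattern's own energy. The resulting values of $m/n$, $0.1382$ and $0.1298$, are close. We ask how far they can be raised if the energy stays quadratic, but the couplings and thresholds may be any function of the patterns. For every tolerated error fraction $\delta\in(0,\frac12)$, however small, we prove
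\[
\alpha_{opt}^{(AGS)}(\delta)=\infty \qquad\mbox{and}\qquad \alpha_{opt}^{(NLT)}(\delta)\leq A,
\]
where $A$ is an absolute constant. AGS storage therefore does not obey the Cover-Gardner bound $m\leq 2n$, or any other linear bound. Its actual limit is a tradeoff between load and depth. For $n\leq m\leq n^{6/5}$, the largest depth $\Delta$ that a network of unit norm can give to all $m$ wells satisfies
\[
c_\delta\frac{n^2}{m}\leq \Delta\leq C_\delta\frac{n^2}{m}\log\frac{2m}{n}.
\]
The construction adds a weak Hebbian term to a fixed landscape made from a locally testable code.

\vspace*{0.2in} \noindent {\bf Index Terms: Hopfield network; Associative memory capacity; Energy barriers; Locally testable codes}.

\section{Introduction}

A Hopfield network \cite{Hop82} stores binary patterns in the landscape of a quadratic energy. Once a small fraction of retrieval errors is allowed, one has to say which feature of the landscape counts as a stored pattern. Stojnic \cite{Sto24} expressed the two standard answers through one function, the minimal energy at a given distance from the pattern. The Amit-Gutfreund-Sompolinsky (AGS) notion requires this function to dip and then rise. The Newman-Loukianova-Talagrand (NLT) notion requires it to rise above its initial value. For the Hebbian rule, the choice changes the capacity by less than $7\%$. We show that for the best learning rule it decides whether the capacity is finite.

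\subsection{Relevant prior work}

Four lines of work bear on this question. Unless stated otherwise, the patterns are independent and uniform.

\textbf{\emph{(i)}} \underline{\emph{Hebbian rule:}} Replica calculations give an AGS capacity close to $0.138$ \cite{AGS85,SK94}, and the bound $0.113$ is obtained in \cite{FST01}. For the NLT basin, lower bounds from $0.056$ to $0.08$ are proved in \cite{New88,Lou97,Tal98}. The values $0.138186$ and $0.12979$ of \cite{Sto24} come from the second level of lifted random duality theory. The free energy of the model is studied in \cite{Ali26}.

\textbf{\emph{(ii)}} \underline{\emph{Other pairwise rules:}} The pseudo-inverse rule reaches load $1$ \cite{KS87}. For its dreaming variant, \cite{FAB19,Sto26} estimate an AGS capacity of about $1.07$. This is the largest AGS value for a pairwise network that we know of. No rule makes more than $(2+o(1))n$ patterns strictly stable fixed points \cite{Cov65,Gar88}, and \cite{GD88} studies the same problem with a fraction of the stability conditions waived. These limits concern the local fields at the patterns themselves. They do not cover wells and barriers at a linear distance from the patterns.

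\textbf{\emph{(iii)}} \underline{\emph{Higher order energies:}} The usual route to a superlinear capacity is to give up pairwise interactions. An energy of degree $p$ stores on the order of $n^{p-1}$ patterns \cite{Gar87,New88,KH16}.

\textbf{\emph{(iv)}} \underline{\emph{Designed patterns:}} Pairwise networks can have superpolynomially \cite{HT14} or exponentially \cite{CF17} many robust minima, provided that the designer chooses them. Chaudhuri and Fiete \cite{CF17} use expander codes and enforce parity checks through auxiliary neurons, an idea that we borrow. Many minima alone do not give AGS wells around random patterns (see Lemma \ref{lem:rare}).

\subsection{Our contributions}

We construct a pairwise network in which $\alpha n$ random patterns all have AGS wells of linear depth, for any $\alpha$ and any error tolerance. The same construction stores $n^{6/5}$ patterns in wells of depth of order $n^{4/5}$ (Theorem \ref{thm:ags}). No learning rule improves these depths by more than a factor of order $\log(2m/n)$ (Theorem \ref{thm:depth}). In contrast, no real couplings and thresholds give NLT barriers of any radius to $An$ patterns (Theorem \ref{thm:nlt}). Thus the NLT value of \cite{Sto24} can be improved only by a constant factor, while the AGS value can be improved without limit. Like the definitions in \cite{Sto24}, these results concern the energy landscape. Section \ref{sec:vs} says what they imply for the dynamics.

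\section{Mathematical setup}

The patterns $g^{(1)},\dots,g^{(m)}$ are independent and uniform in $\{\pm1\}^n$. We write $\alpha\triangleq m/n$ for the load and $d(\cdot,\cdot)$ for the Hamming distance. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. As in \cite{Hop82}, a \emph{network} has symmetric couplings $J$ with zero diagonal, and thresholds $b$. Its energy is
\begin{equation}
\cH(x)\triangleq-x^TJx-b^Tx,\qquad x\in\{\pm1\}^n.
\end{equation}
Depths make sense only after a scale is fixed. We call the network \emph{normalized} if $\|J\|\leq1$ and $\|b\|_\infty\leq1$. Up to a constant factor, this is the scale of the Hebbian couplings $\frac1n\sum_ig^{(i)}(g^{(i)})^T$ at a fixed load. The \emph{energy profile} around $g$ is
\begin{equation}
\xi_g(r)\triangleq\min_{d(x,g)=r}\cH(x).
\end{equation}
For the Hebbian network, $\xi_g(\delta n)/n$ corresponds to the function $\xi_1(\delta)$ of \cite{Sto24}. Every normalized network satisfies
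\begin{equation}\label{eq:lip}
\xi_g(r+1)\leq\xi_g(r)+8\qquad\mbox{for } r\leq n/2.
\end{equation}
Indeed, flipping $x_j$ changes the energy by $4x_j(Jx)_j+2b_jx_j$. At least $n/2$ coordinates have $x_j=g_j$, and by Cauchy-Schwarz the average change over them is at most $4\sqrt2+2$.

\subsection{AGS basin of attraction}

A pattern $g$ has an \emph{AGS well} with radii $0<r_1<r_2$ and depth $\Delta>0$ if
\begin{equation}\label{eq:ags}
\xi_g(r_1)+\Delta\leq\min\left(\xi_g(0),\xi_g(r_2)\right).
\end{equation}
This is the condition of \cite{Sto24} with the depth made explicit. The sequential dynamics never raises the energy. Started at the bottom of the well, it therefore stays within distance $r_2$ of $g$.

\subsection{NLT basin of attraction}

A pattern $g$ has an \emph{NLT barrier} of radius $r\geq1$ if
\begin{equation}\label{eq:nlt}
\xi_g(0)<\xi_g(r).
\end{equation}
We prove an impossibility result for this notion, so we impose neither a normalization nor a minimal height.

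\subsection{Optimal associative memory capacity}

Fix $\delta\in(0,\frac12)$. Let $\alpha_{opt}^{(AGS)}(\delta)$ be the supremum of the loads with the following property: for some $\kappa>0$, with probability tending to $1$, some normalized network gives all patterns AGS wells of depth $\kappa n$ with common radii $r_1<r_2\leq\delta n$. Define $\alpha_{opt}^{(NLT)}(\delta)$ in the same way, with arbitrary networks and NLT barriers of a common radius $r\leq\delta n$.

\begin{theorem}\label{thm:ags}
For every $\delta\in(0,\frac12)$ there is $c_\delta>0$ such that the following holds for large $n$ and $n\leq m\leq n^{6/5}$. There are deterministic radii $c_\delta n\leq r_1<r_2\leq\delta n$ such that, with probability $1-o(1)$, some normalized network gives every pattern an AGS well with these radii and depth $c_\delta n^2/m$. In particular, $\alpha_{opt}^{(AGS)}(\delta)=\infty$.
\end{theorem}

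\begin{theorem}\label{thm:depth}
Let $\delta\in(0,\frac12)$, let $n$ be large, and let $n\leq m\leq n^{6/5}$. With probability at least $1-e^{-n^2}$, no normalized network gives every pattern an AGS well with $r_2\leq\delta n$ and depth
\[
\Delta=\frac{400}{1-2\delta}\,\frac{n^2}{m}\log\frac{2m}{n},
\]
even if the radii may depend on the pattern.
\end{theorem}

\begin{theorem}\label{thm:nlt}
There are absolute constants $A,c>0$ such that the following holds for every $\delta\in(0,\frac12)$, large $n$, and $m\geq An$. With probability at least $1-e^{-cn}$, there is no network and no radius $1\leq r\leq\delta n$ for which all patterns satisfy (\ref{eq:nlt}). In particular, $\alpha_{opt}^{(NLT)}(\delta)\leq A$.
\end{theorem}

The proofs use Bernstein's inequality and the following standard facts \cite{BLM13,Ver18}. Here $\gamma$ is a standard Gaussian vector.
\begin{itemize}
\item \emph{Bounded differences.} If each of $n$ independent variables affects $f$ by at most $a$, then $\mP(f-\mE f\geq t)\leq e^{-2t^2/(na^2)}$.
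\item \emph{Gaussian concentration.} If $f$ is $\Lambda$-Lipschitz, then $\mE e^{f(\gamma)-\mE f(\gamma)}\leq e^{\Lambda^2/2}$.
\item \emph{Sudakov's inequality.} If the points of $Y$ are pairwise at Euclidean distance at least $a$, then $\mE\max_{y\in Y}\gamma^Ty\geq ca\sqrt{\log|Y|}$ for an absolute $c>0$.
\item \emph{Nets.} The unit ball and the unit sphere of a $k$-dimensional normed space have $t$-nets of size at most $(1+2/t)^k$.
\end{itemize}

\section{Connection to locally testable codes}

We first build a landscape that does not depend on the patterns. It has a ground state near every point of the cube, the ground states are far apart, and the energy grows linearly away from them. The last property is local testability.

\begin{theorem}[\cite{DELLM22}]\label{thm:ltc}
There is an absolute constant $K_0$ such that for every $\epsilon_0\in(0,\frac12)$ there are an integer $2\leq q\leq\epsilon_0^{-K_0}$, constants $\rho_0,\kappa_0>0$, and an increasing sequence of lengths with bounded consecutive ratios, with the following property. For each of these lengths $N$ there is a linear code $\cL\subseteq\mathbb F_2^N$ of minimum distance at least $\rho_0N$. It is defined by $4N/q$ sets of $q$ coordinates, called views, with each coordinate in four views. A word $f$ is in $\cL$ exactly when its restriction to each view lies in a given linear code of rate at least $1-\epsilon_0$. The fraction of views at which this fails is at least $\kappa_0d(f,\cL)/N$.
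\end{theorem}

This is Theorem 1.1 and Remark 5.8 in the arXiv version of \cite{DELLM22}, stated together with the structure of the codes constructed there. The coordinates are the squares of a left-right Cayley complex, the views correspond to its vertices, and the local code is the tensor square of a high rate base code. The polynomial bound on $q$ is used only through $\epsilon_0\log q\to0$ as $\epsilon_0\to0$.

\begin{corollary}\label{cor:code}
For every $\epsilon\in(0,1)$ there are $\rho\in(0,\frac12)$ and $L>0$ such that, for all large $n$, there are a set $\cC\subseteq\{\pm1\}^n$ and a function $Q$ with the following properties.

(a) Every point of $\{\pm1\}^n$ is within distance $\epsilon n$ of $\cC$.

(b) Distinct points of $\cC$ are at distance at least $\rho n$.

(c) $Q=0$ on $\cC$, and $Q(y)\geq6\,d(y,\cC)$ for all $y$.

(d) Up to an additive constant, $Q/L$ is the energy of a normalized network.
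\end{corollary}

\begin{proof}
We work with $0/1$ variables. Choose $\epsilon_0$ so that $4\epsilon_0(\ell+1)\leq\epsilon/2$, where $\ell=\lceil\log_2q\rceil$. Let $N$ be the largest available length not exceeding $\epsilon n/4$. It is at least a constant times $n$. The code $\cL$ is defined by at most $4\epsilon_0N$ parity checks, each contained in a view.

A \emph{block} consists of $N$ data bits $f$ and, for each check $T$, of $\ell$ auxiliary bits that encode an integer $0\leq k_T<2^\ell$. Its penalty is
\[
\sum_T\Big(\sum_{j\in T}f_j-2k_T\Big)^2.
\]
The penalty vanishes exactly when $f\in\cL$ and the $k_T$ take the values determined by $f$. A block has at most $2N$ bits. Fill the $n$ coordinates with disjoint blocks. At most $\epsilon n/2$ bits remain, and we give each of them a penalty equal to its value. Let $\cC$ be the zero set of the total penalty.

Property (b) follows from the distance of $\cL$. The codimension of $\cL$ is at most $4\epsilon_0N$, so that many changes turn any $f$ into a codeword. Resetting the auxiliary and the remaining bits then gives (a).

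Suppose a block has penalty $P$. Then at most $P$ of its terms are nonzero, so at most $P$ views fail. By Theorem \ref{thm:ltc}, $O(P)$ changes move $f$ into $\cL$. Only the checks that had a nonzero term or contain a changed bit need a new $k_T$, and there are $O(P)$ of them. Hence a constant multiple $Q$ of the total penalty satisfies (c). Each variable occurs in boundedly many terms, all of bounded size and with bounded coefficients. This gives (d).
\end{proof}

\section{Realization of the AGS basins}

\subsection{The learning rule -- proof of Theorem \ref{thm:ags}}

Apply Corollary \ref{cor:code} with $\epsilon=\min(\delta/4,1/100)$. All constants in this subsection depend only on $\delta$.

Each pattern is assigned a nearby codeword, which becomes the bottom of its well. A Hebbian term of strength $\lambda$ favors this codeword over its competitors by an amount of order $\lambda n$. If the competitors are few enough, the crosstalk from the other patterns costs only $O(\lambda^2\alpha n)$. Taking $\lambda$ to be a small multiple of $1/\alpha$ then leaves a gap of order $n/\alpha$.

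\vspace{.1in}
\noindent\underline{\textbf{\emph{(i) Choosing the bottoms:}}} A pattern may have exponentially many nearest codewords. We break these ties with one deterministic field, chosen in the spirit of the smooth variational principle of \cite{BP87}. For a uniform $g$, set
\[
\Phi(v)\triangleq\max_{\omega\in\cC}\omega^Tv,\qquad F(v)\triangleq\mE_g\Phi(g+v).
\]
The function $F$ is convex, and its subgradients lie in $[-1,1]^n$. Let $h$ maximize $F(h)-\|h\|^2$. Then
\begin{equation}\label{eq:smooth}
F(h+v)\leq F(h)+2h^Tv+\|v\|^2\qquad\mbox{for all } v\in\mR^n.
\end{equation}
Letting $v\to0$ shows that every subgradient at $h$ equals $2h$. Thus $\|h\|_\infty\leq\frac12$.

Let $x=x(g)\in\cC$ maximize $\omega^T(g+h)$, with remaining ties broken by a fixed rule. Define the excess of a codeword, and the sets of competitors, by
\[
e(\omega)\triangleq(x-\omega)^T(g+h)\geq0,\qquad Y_s\triangleq\{\omega\in\cC:e(\omega)\leq sn\}.
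\]
Take $\omega_0\in\cC$ with $d(\omega_0,g)\leq\epsilon n$. For $\omega\in Y_s$,
\[
sn\geq(\omega_0-\omega)^T(g+h)\geq2d(\omega,g)-2d(\omega_0,g)-d(\omega,\omega_0)\geq d(\omega,g)-3d(\omega_0,g).
\]
Consequently
\begin{equation}\label{eq:near}
d(x,g)\leq3\epsilon n,\qquad d(\omega,g)\leq(3\epsilon+s)n\quad\mbox{for }\omega\in Y_s.
\end{equation}

\begin{lemma}\label{lem:few}
There is a constant $C_1$ such that, for fixed $s>0$ and fixed $v$ with $\|v\|\leq\sqrt n$, each of the following holds with probability at least $1-2e^{-s^2n/8}$:

(a) $|v^T(\omega-2h)|\leq3\sqrt s\,n$ for all $\omega\in Y_s$;

(b) $\log|Y_s|\leq C_1sn$.
\end{lemma}

\begin{proof}
Let $\Psi_v(g)=\Phi(g+h+\sqrt s\,v)-\Phi(g+h)-2\sqrt s\,h^Tv$. By (\ref{eq:smooth}), $\mE_g\Psi_v\leq s\|v\|^2\leq sn$. One coordinate of $g$ affects $\Psi_v$ by at most $4$. Hence $\Psi_v\leq2sn$ with probability at least $1-e^{-s^2n/8}$. On the other hand,
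\[
\Psi_v(g)\geq\sqrt s\max_{\omega\in Y_s}v^T(\omega-2h)-sn.
\]
Applying this to $v$ and $-v$ gives (a). For (b), apply the same argument to $\mE_\gamma\Psi_\gamma(g)$, with $\gamma$ standard Gaussian. It gives $\mE_\gamma\max_{\omega\in Y_s}\gamma^T\omega\leq3\sqrt s\,n$. Codewords are at Euclidean distance at least $2\sqrt{\rho n}$, so Sudakov's inequality gives (b).
\end{proof}

The bottoms are all at nearly the same distance from their patterns. To see this, write $n-2d(x,g)=\Phi(g+h)-h^Tx$. Bounded differences put the first term within $n^{3/4}$ of $F(h)$. Lemma \ref{lem:few}(a), with $v=h$ and $s=n^{-9/20}$, puts the second within $3n^{31/40}$ of $2\|h\|^2$. The failure probability is $O(e^{-n^{1/10}/8})$. Hence there is a deterministic integer $r_1$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:r1}
0\leq r_1-d\big(x(g^{(i)}),g^{(i)}\big)\leq5n^{31/40}\qquad\mbox{for all } i\leq m.
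\end{equation}
The balls of radius $\rho n/3$ around the codewords are disjoint. So $\mP(d(g,\cC)\leq\rho n/4)$ is at most the ratio of the volumes of balls of radii $\rho n/4$ and $\rho n/3$, which is $o(1)$. Together with (\ref{eq:near}), this gives
\begin{equation}\label{eq:r1range}
\rho n/4\leq r_1\leq3\epsilon n+o(n).
\end{equation}

\vspace{.1in}
\noindent\underline{\textbf{\emph{(ii) Choosing the Hebbian vectors:}}} The coordinates of $x(g)$ may be strongly dependent, so we do not apply Hebb's rule to $x(g)$ itself. We apply it to the innovations, in the sense of \cite{Kai68}, of a noisy copy. Set
\[
s_2\triangleq\rho^2/36,\qquad\theta\triangleq s_2^2/16,\qquad\sigma\triangleq\theta^2\rho/2.
\]
Given $g$, let $z\in\{\pm1\}^n$ have independent coordinates with $\mE(z\,|\,g)=\theta x$. Define
\begin{equation}
p_j\triangleq\mE(x_j\,|\,z_1,\dots,z_{j-1}),\qquad u\triangleq z-\theta p.
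\end{equation}
This conditional expectation also averages over $g$, so $p\in[-1,1]^n$ is a function of $z$ alone. The $u_j$ are martingale differences, and given the past each lies in an interval of length $2$. By Hoeffding's lemma and the orthogonality of martingale differences,
\begin{equation}\label{eq:subg}
\mE e^{v^Tu}\leq e^{\|v\|^2/2}\quad\mbox{for all } v,\qquad\mbox{and}\qquad D\triangleq\mE uu^T\ \mbox{is diagonal}.
\end{equation}
The vector $u$ still distinguishes $x$ from its competitors.

\begin{lemma}\label{lem:signal}
There are constants $s_1,c>0$, with $s_1\leq\epsilon$ and $C_1s_1\leq1$, such that with probability at least $1-e^{-cn}$,
\[
(u^Tx)^2-(u^T\omega)^2\geq\sigma n^2\qquad\mbox{for all }\omega\in Y_{s_1}\setminus\{x\}.
\]
\end{lemma}

\begin{proof}
For $v\in[-1,1]^n$, let $B_v$ be the set of those $g$ for which $v^Tg>n/8$, or $|v^T(x-\omega)|>\rho n$ for some $\omega\in Y_{s_2}$. Since $6\sqrt{s_2}=\rho$, Lemma \ref{lem:few}(a) gives $\mP(B_v)\leq e^{-n/128}+2e^{-2\theta n}\leq3e^{-2\theta n}$. Given $g$, each value of $z$ has probability at most $2^{-n}(1+\theta)^n$. Therefore
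\[
\mP\big(g\in B_{p(z)}\big)\leq(1+\theta)^n\max_v\mP(B_v)\leq3e^{-\theta n}.
\]

Choose $s_1\leq\min(s_2,\epsilon)$ with $C_1s_1\leq\theta^2\rho^2/64$, and put $\zeta=z-\theta x$. Given $g$, each codeword satisfies $\mP(|\zeta^T\omega|>\theta\rho n/4)\leq2e^{-\theta^2\rho^2n/32}$. By Lemma \ref{lem:few}(b) and a union bound, $|\zeta^T\omega|\leq\theta\rho n/4$ on all of $Y_{s_1}$, except with exponentially small probability.

Outside these exceptional events, take $\omega\in Y_{s_1}\setminus\{x\}$ and write $u=\theta(x-p)+\zeta$. Since $x^T(x-\omega)\geq2\rho n$,
\[
u^T(x-\omega)\geq\theta\left(2\rho-\rho-\rho/2\right)n=\theta\rho n/2.
\]
By (\ref{eq:near}), $x^T(x+\omega)\geq(2-14\epsilon)n$ and $p^T(x+\omega)\leq2p^Tg+14\epsilon n$. Hence
\[
u^T(x+\omega)\geq\theta\left(7/4-28\epsilon-\rho/2\right)n\geq\theta n.
\]
Multiplying the two bounds completes the proof.
\end{proof}

\noindent\underline{\textbf{\emph{(iii) Handling the crosstalk:}}} Generate $u^{(i)}$ from $g^{(i)}$, independently for each $i$, and set
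\begin{equation}
W\triangleq\frac1n\sum_{i=1}^m\left(u^{(i)}(u^{(i)})^T-D\right).
\end{equation}
Fix $y$ with $\|y\|=\sqrt n$. By (\ref{eq:subg}), the variables $(y^Tu^{(i)})^2/n$ are subexponential with an absolute constant. Since $m\geq n$, Bernstein's inequality gives an absolute $C_0\geq1$ with
\begin{equation}\label{eq:bern}
\mP\left(|y^TWy|>C_0\sqrt{mt}\right)\leq2e^{-t}\qquad\mbox{for } 0<t\leq4n.
\end{equation}
The same holds if one term of $W$ is omitted. Taking $t=4n$ and a $\frac14$-net of the sphere, we get, with probability $1-o(1)$,
\begin{equation}\label{eq:W}
\|W\|\leq4C_0\sqrt\alpha.
\end{equation}
Put $C_2=C_0\sqrt{C_1+1}$ and
\[
\eta\triangleq\min\left(\frac{s_1}{16C_0},\frac{\sigma^2}{16C_2^2},\frac{\sigma}{2048C_0^2}\right),\qquad\lambda\triangleq\frac\eta\alpha.
\]

\begin{lemma}\label{lem:gap}
With probability $1-o(1)$, every pattern $g=g^{(i)}$ and every $\omega\in\cC\setminus\{x(g)\}$ satisfy
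\begin{equation}\label{eq:gap}
e(\omega)+\lambda\left(x^TWx-\omega^TW\omega\right)\geq\sigma\lambda n/2.
\end{equation}
\end{lemma}

\begin{proof}
If $e(\omega)>s_1n$, then by (\ref{eq:W}) the left side is at least $(s_1-8C_0\eta)n\geq s_1n/2$. This suffices, since $\sigma\lambda\leq s_1$.

For the other codewords, let $W'$ be $W$ without its $i$-th term. It is independent of $g^{(i)}$. Consider the scales $s=2^k\lambda\leq2s_1$, $k\geq0$. Lemma \ref{lem:few}(b), inequality (\ref{eq:bern}) with $t=(C_1+1)sn$, and a union bound over $Y_s$ give
\[
\max_{\omega\in Y_s}|\omega^TW'\omega|\leq C_2\sqrt{\alpha s}\,n.
\]
The failure probability is at most $4e^{-\lambda^2n/8}$, and $\lambda^2n\geq\eta^2n^{3/5}$. So we may assume this bound at all $O(\log n)$ scales, and the conclusion of Lemma \ref{lem:signal}, for every $i$.

Take $\omega\in Y_{s_1}\setminus\{x\}$ and the smallest scale $s$ with $\omega\in Y_s$. Then $sn\leq\lambda n+2e(\omega)$. Since $D$ is diagonal, $x^TDx=\omega^TD\omega$. By Lemma \ref{lem:signal}, the $i$-th term of $W$ therefore contributes at least $\sigma\lambda n$ to (\ref{eq:gap}). The other terms take away at most
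\[
2\lambda C_2\sqrt{\alpha s}\,n\leq\frac\sigma4sn+\frac{4C_2^2}{\sigma}\lambda^2\alpha n\leq e(\omega)+\frac{\sigma\lambda n}{2}.\qedhere
\]
\end{proof}

\noindent\underline{\textbf{\emph{(iv) Assembling the network:}}} Assume (\ref{eq:r1}), (\ref{eq:W}) and (\ref{eq:gap}), and define
\begin{equation}\label{eq:net}
\cH_0(y)\triangleq Q(y)-h^Ty-\lambda y^TWy,\qquad w\triangleq\lfloor\sigma\lambda n/16\rfloor,\qquad r_2\triangleq r_1+w.
\end{equation}
Deleting the diagonal of $W$ shifts $\cH_0$ by a constant and at most doubles $\|W\|$. Also $2\lambda\|W\|\leq1$. Thus, up to an additive constant, $\cH=\cH_0/(L+1)$ is the energy of a normalized network. The width $w$ is of order $n^2/m\geq n^{4/5}$, so $n^{31/40}=o(w)$. By (\ref{eq:r1range}), $r_2\leq4\epsilon n\leq\delta n$.

Fix a pattern $g$ and let $x=x(g)$. We claim that
\begin{equation}\label{eq:claim}
d(y,x)\geq w\quad\mbox{and}\quad d(y,g)\leq d(x,g)+2w\qquad\Longrightarrow\qquad\cH_0(y)\geq\cH_0(x)+3w.
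\end{equation}
Let $\omega$ be a codeword nearest to $y$, and let $k=d(y,\omega)$. Then $Q(y)\geq6k$. By (\ref{eq:W}) and the choice of $\eta$,
\[
\lambda|y^TWy-\omega^TW\omega|\leq4\lambda\|W\|\sqrt{kn}\leq k+4\lambda^2\|W\|^2n\leq k+64C_0^2\eta\lambda n\leq k+w.
\]
If $\omega=x$, then $k\geq w$ and $|h^T(y-x)|\leq k$. Hence $\cH_0(y)-\cH_0(x)\geq6k-k-(k+w)\geq3w$. If $\omega\neq x$, then
\[
h^T(x-y)=e(\omega)+(g+h)^T(\omega-y)-g^T(x-y)\geq e(\omega)-3k-4w.
\]
The right side of (\ref{eq:gap}) is at least $8w$, so $\cH_0(y)-\cH_0(x)\geq6k-3k-4w-(k+w)+8w\geq3w$. This proves (\ref{eq:claim}).

By (\ref{eq:r1}) and (\ref{eq:r1range}), the claim applies to $y=g$ and to every $y$ with $d(y,g)=r_2$. By (\ref{eq:lip}) and (\ref{eq:r1}), $\xi_g(r_1)\leq\cH(x)+40n^{31/40}$. Hence (\ref{eq:ags}) holds with $\Delta=2w/(L+1)$, and Theorem \ref{thm:ags} is proved. \qed

\subsection{Optimality of the depth -- proof of Theorem \ref{thm:depth}}

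In a fixed network, a well of depth $\Delta$ around a random point is exponentially unlikely in $\Delta$.

\begin{lemma}\label{lem:rare}
Fix a normalized network and $\Delta\geq5$, and let $g$ be uniform. The probability that $\xi_g(r_2)\geq\xi_g(r_1)+\Delta$ for some $r_1<r_2\leq\delta n$ is at most $10n^2e^{-(1-2\delta)\Delta/60}$.
\end{lemma}

\begin{proof}
Put $w=\Delta/10$. Given such $g,r_1,r_2$, let $E=\lceil\xi_g(r_1)\rceil$, and let $r$ be the largest radius below $r_2$ with $\xi_g(r)\leq E$. By (\ref{eq:lip}), $r_2-r\geq(\Delta-1)/8\geq w$. So $r+w\leq\delta n$, and $g$ lies in
\[
B=\{g:\ \xi_g(r)\leq E,\ \mbox{and}\ \xi_g(r')>E\ \mbox{for all integers}\ r'\in(r,r+w]\}.
\]
There are at most $5n^2$ possible pairs $(E,r)$. Fix one.

Obtain $g'$ from $g$ by flipping each coordinate independently with probability $\tau=\frac{w}{2(n-2r)}\leq\frac14$. This noise operator has the nonnegative eigenvalues $(1-2\tau)^k$, so $\mP(g,g'\in B)\geq\mP(B)^2$.

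Now fix $g\in B$, and a point $x$ with $d(x,g)=r$ and $\cH(x)\leq E$. The distance $d(x,g')$ is a sum of independent Bernoulli variables. Its mean is $r+w/2$, and its variance is at most $\tau n\leq\frac{w}{2(1-2\delta)}$. If it falls in $(r,r+w)$, then $g'\notin B$. By Bernstein's inequality,
\[
\mP(g'\in B\,|\,g)\leq2\exp\left(-\frac{w^2/8}{\tau n+w/6}\right)\leq2e^{-(1-2\delta)w/6}.
\]
The two estimates give $\mP(B)\leq2e^{-(1-2\delta)w/6}$. Summing over $(E,r)$ completes the proof.
\end{proof}

Let $\Delta$ be as in Theorem \ref{thm:depth}. Since $|\cH|\leq2n$, we may assume $\Delta\leq4n$. Normalized networks form the unit ball of the norm $\max(\|J\|,\|b\|_\infty)$ in dimension at most $n^2$. Take a $\frac{\Delta}{8n}$-net of size at most $(24n/\Delta)^{n^2}\leq(2m/n)^{n^2}$. Moving to the net changes each energy by at most $\Delta/4$, so all wells keep depth $\Delta/2$. By Lemma \ref{lem:rare} and independence of the patterns, the probability that some point of the net works for all of them is at most
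\[
\left(\frac{2m}{n}\right)^{n^2}\left(10n^2e^{-(1-2\delta)\Delta/120}\right)^m=\left(\frac{2m}{n}\right)^{-7n^2/3}e^{o(n^2)}\leq e^{-n^2}.
\]
This proves Theorem \ref{thm:depth}. \qed

\section{Upper bound for the NLT basins}

A net cannot be used here, since the barrier may be arbitrarily low compared with the couplings. Instead, we perturb the patterns at random so that the first order change of the energy averages out for every network. We then make the second order change negative.

Discarding patterns, we may assume $m=An$, where $A$ is a large absolute integer. In this section $\eta=10^{-4}$, and $c$ denotes positive absolute constants. Let $G\in\{\pm1\}^{m\times n}$ have the patterns as rows, and let $a_1,\dots,a_n$ be its columns. Put $G_j=[\1,a_1,\dots,a_{j-1}]$. For a small absolute $\beta>0$ and $A$ large, with probability at least $1-e^{-cn}$ all $j\leq n+1$ satisfy
\begin{equation}\label{eq:good}
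\Big\|\frac1mG_j^TG_j-I\Big\|\leq\eta,\qquad\mbox{and any submatrix of $G_j$ with at most $\beta m$ rows has norm at most }\frac{\sqrt m}4.
\end{equation}
It suffices to check $j=n+1$. The rows are independent, isotropic and subgaussian, so the first bound is the standard covariance estimate \cite[Chapter 4]{Ver18}. Also, $k$ given rows have norm $O(\sqrt k+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$. A union bound with $t^2=2\beta m\log(e/\beta)$ gives the second.

\subsection{Cancelling the first order term}

\begin{lemma}\label{lem:dual}
With probability at least $1-e^{-cn}$, (\ref{eq:good}) holds and there is $V\in\mR^{m\times n}$ such that:

(a) $\max_{i,j}|V_{ij}|\leq\eta$ and $\|V\|\leq\eta\sqrt m$;

(b) the entries of $(V-G)^T\1$, and the off-diagonal entries of $G^TV+V^TG-2G^TG$, are at most $e^{-cn}$ in absolute value.
\end{lemma}

\begin{proof}
We build the columns $v_j$ in order, each as a function of $a_1,\dots,a_j$. Put $V_j=[\1,v_1,\dots,v_{j-1}]$. Property (b) amounts to approximately solving
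\begin{equation}\label{eq:step}
G_j^Tv_j=(2G_j-V_j)^Ta_j,\qquad j=1,\dots,n.
\end{equation}
Call step $j$ \emph{regular} if $G_j$ satisfies (\ref{eq:good}) and $\|V_j\|\leq2\sqrt m$. This depends only on $a_1,\dots,a_{j-1}$. At an irregular step, set $v_j=0$.

\emph{A bounded Lipschitz solver.} At a regular step, we use a fixed point form of the truncation algorithm for Kashin representations \cite{LV10}. Let $P$ be the orthogonal projection onto the column space of $G_j$. By (\ref{eq:good}), $\|Py\|\leq\frac12\|y\|$ whenever $y$ has at most $\beta m$ nonzero entries. Let $T(y)$ be obtained by clipping the entries of $y$ to $[-\eta,\eta]$, and put $R=\eta\sqrt{\beta m}/4$. If $\|y\|\leq2R$, then $y-T(y)$ has at most $\beta m/4$ nonzero entries. So for $f$ in the range of $P$ with $\|f\|\leq R$, the map
\[
y\mapsto f+P(y-T(y))
\]
is a $\frac12$-contraction of the ball of radius $2R$ in that range. Let $y$ be its fixed point, and put $\phi(f)=T(y)$. Then $P\phi(f)=f$. Extend $\phi$ to $\|f\|>R$ by first projecting $f$ radially onto the ball of radius $R$. The map $\phi$ is odd and $2$-Lipschitz, and $\|\phi(f)\|_\infty\leq\eta$.

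\emph{The new column.} The matrix $B=G_j(G_j^TG_j)^{-1}(2G_j-V_j)^T$ has rank at most $n$ and norm at most $12$. Realize $a_j$ as the sign vector of a standard Gaussian $\gamma\in\mR^m$, independent of the past. Set
\[
f=\sqrt{\pi/2}\,B\gamma,\qquad v_j=\mE\left(\phi(f)\,|\,a_1,\dots,a_j\right).
\]
Then $\|v_j\|_\infty\leq\eta$ and $\mE(f\,|\,a_1,\dots,a_j)=Ba_j$. The error in (\ref{eq:step}) thus has expected norm at most $2\sqrt m\,\mE(\|f\|-R)_+$. Let $\Pi$ be the projection onto the row space of $B$. We have $\|f\|\leq16\|\Pi\gamma\|$, and $R\geq32\sqrt n$ for large $A$. So the expected error is exponentially small. By Markov's inequality, with probability at least $1-e^{-cn}$, the error is at most $e^{-cn}$ at all regular steps.

\emph{The operator norm.} Given the past, $\phi(f)$ is an odd $\Lambda$-Lipschitz function of $\Pi\gamma$, with $\Lambda=31$. Gaussian concentration and Jensen's inequality give, at every step and conditionally on the past,
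\[
\mE e^{y^Tv_j}\leq e^{\Lambda^2\|y\|^2/2}\quad\mbox{for all } y,\qquad\mE e^{\|v_j\|^2/(4\Lambda^2)}\leq2^{n/2}.
\]
By the second bound, all $\|v_j\|$ are at most $2\Lambda\sqrt n$ with probability at least $1-ne^{-n/2}$. Fix a unit vector $t\in\mR^n$ and put $s_k=\sum_{j\leq k}t_jv_j$. Then
\[
\|s_k\|^2=\sum_{j\leq k}t_j^2\|v_j\|^2+2M_k,\qquad M_k=\sum_{j\leq k}t_js_{j-1}^Tv_j.
\]
Stop at the first $k$ with $\|s_k\|>8\Lambda\sqrt n$, or at $n$ if there is none. The stopped martingale is subgaussian with variance proxy $64\Lambda^4n$. If the threshold is crossed and all $\|v_j\|\leq2\Lambda\sqrt n$, its value exceeds $30\Lambda^2n$. This has probability at most $e^{-7n}$. A union bound over a $\frac12$-net of size $5^n$ gives $\|V\|\leq16\Lambda\sqrt n$, which is at most $\eta\sqrt m$ for large $A$. Together with (\ref{eq:good}), this also shows that every step is regular.
\end{proof}

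\subsection{Crossing the barrier -- proof of Theorem \ref{thm:nlt}}

If $r=1$, then (\ref{eq:nlt}) makes $a_n$ the strict sign vector of an element of the column space of $G_n$. There are at most $2\sum_{k<n}\binom{m-1}{k}$ such sign vectors \cite{Cov65}, so this event is exponentially unlikely.

Now assume the conclusions of Lemma \ref{lem:dual}, and suppose that $(J,b)$ gives all patterns a barrier of radius $2\leq r\leq\delta n$. Let $|J|=(J^2)^{1/2}$, $\nu=\mathrm{tr}|J|$ and $\bar g=G^T\1/m$. By (\ref{eq:good}), $\|\bar g\|\leq\eta$. We repeatedly use $|\mathrm{tr}(JM)|\leq\nu\|M\|$.

\vspace{.1in}
\noindent\underline{\textbf{\emph{(i) Bounding the thresholds:}}} Let $s\in\{\pm1\}^n$ be a sign vector of $b$, and let $j$ maximize $|b_j|$. At least $(1-\eta)m/2$ patterns have $g_j\neq s_j$. Since $\|Gs\|^2\leq2mn$, only $o(m)$ patterns have $d(g,s)<\delta n$. So some pattern disagrees with $s$ in at least $r$ coordinates, including $j$. Flipping $r$ of them, including $j$, changes the energy by at most $2n\|J\|-2\|b\|_\infty$. Hence
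\begin{equation}\label{eq:b}
\|b\|_\infty<n\nu,\qquad\mbox{and in particular}\qquad\nu>0.
\end{equation}

\noindent\underline{\textbf{\emph{(ii) Reducing to radius $r$:}}} For a pattern $g$ and any $x\in\{\pm1\}^n$, put $z=(g-x)/2$. Then
\[
\cH(x)-\cH(g)=4(U-Z),\qquad U\triangleq z^T(Jg+b/2),\qquad Z\triangleq z^TJz.
\]
Suppose $k=d(x,g)\geq r$. Starting from $g$, flip a uniform $r$-subset of the $k$ coordinates where $x$ and $g$ differ. The mean energy change is $4\big(\frac rkU-\frac{r(r-1)}{k(k-1)}Z\big)$, and by (\ref{eq:nlt}) it is positive. Therefore
\begin{equation}\label{eq:sub}
U>\frac{r-1}{k-1}\,Z.
\end{equation}

\noindent\underline{\textbf{\emph{(iii) Two random perturbations:}}} If $r>0.4n$, replace $V$ by $\1\bar g^T$, which also satisfies Lemma \ref{lem:dual}(a). Let $(g,v)$ be a uniformly chosen pair of corresponding rows of $G$ and $V$. We draw $x$ in two ways, with expectations $\mE_1$ and $\mE_2$.

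Under the first law, given the row, the coordinates of $x$ are independent with mean vector $2v$. By (\ref{eq:good}) and Lemma \ref{lem:dual}(a),
\begin{equation}\label{eq:Z1}
4\mE_1Z=\mE g^TJg-4\mE g^TJv+4\mE v^TJv\geq-(\eta+8\eta+4\eta^2)\nu\geq-12\eta\nu.
\end{equation}

The second law is a Gaussian rounding in the spirit of \cite{Nes98}. Let $\mathrm{sign}(J)$ be the spectral sign of $J$, and let $K$ be $\frac12\mathrm{sign}(J)$ with its diagonal deleted. Then $\|K\|\leq1$ and $\mathrm{tr}(JK)=\nu/2$. Draw $\gamma\sim\mathcal N(0,I+K)$ independently of $g$. Given $\gamma$, draw independent signs $x_j$ with means $\sin\gamma_j$. Then
\[
\mE_2x=0,\qquad\mE_2xx^T=I+e^{-1}\sinh[K],
\]
where $\sinh$ acts entrywise. Entrywise powers of $K$ have norm at most $1$, so $\|\sinh[K]-K\|\leq\sinh1-1$. It follows that $\mE_2x^TJx\geq e^{-1}(\frac32-\sinh1)\nu\geq\nu/10$, and
\begin{equation}\label{eq:Z2}
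4\mE_2Z=\mE g^TJg+\mE_2x^TJx\geq(1/10-\eta)\nu.
\end{equation}

Under both laws, the second moment matrices of $g$ and $x$ have norm at most $2$. Since $|Z|\leq\frac12(g^T|J|g+x^T|J|x)$, we get $\mE_l|Z|\leq2\nu$ for $l=1,2$.

Given the row, $k=d(x,g)$ concentrates around its mean, by bounded differences and, for the second law, Gaussian concentration. The mean is $n/2$ under the second law and $n/2-g^Tv$ under the first. Here $|g^Tv|\leq\eta n$ always, and $|g^Tv|\leq\eta\sqrt n$ if $r>0.4n$. So, except with exponentially small probability (at a rate depending on $\delta$), we have $k\geq r$ and $|k-n/2|\leq2\eta n$.

\vspace{.1in}
\noindent\underline{\textbf{\emph{(iv) The contradiction:}}} Put $\vartheta=2(r-1)/n\geq2/n$. On the event just described, $|\frac{r-1}{k-1}-\vartheta|\leq5\eta\vartheta$. By (\ref{eq:b}), $|U|$ and $|Z|$ are always at most $2n^2\nu$, so the complementary event contributes $o(\vartheta\nu)$. Averaging (\ref{eq:sub}) gives $\mE_lU\geq\vartheta(\mE_lZ-11\eta\nu)$ for $l=1,2$. Add these two inequalities and use (\ref{eq:Z1}) and (\ref{eq:Z2}):
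\begin{equation}\label{eq:contra}
\mE(g-v)^T(Jg+b/2)=\mE_1U+\mE_2U\geq\vartheta\left(1/40-26\eta\right)\nu\geq\vartheta\nu/50.
\end{equation}
If $r\leq0.4n$, then Lemma \ref{lem:dual}(b) and (\ref{eq:b}) bound the left side by $O(n^2e^{-cn})\nu$. This contradicts $\vartheta\geq2/n$. If $r>0.4n$, then $v=\bar g$, and the left side equals $\mE g^TJg-\bar g^TJ\bar g\leq2\eta\nu$. This contradicts $\vartheta\geq3/4$. Theorem \ref{thm:nlt} is proved. \qed

\subsection{AGS vs NLT basins}\label{sec:vs}

The wells of Theorem \ref{thm:ags} are specific to the stored patterns. Every point of the cube is close to a codeword. Yet by Lemma \ref{lem:rare}, a fresh random vector has a well of the same depth in the network (\ref{eq:net}) with probability at most $10n^2e^{-cn^2/m}$, where $c$ depends on $\delta$.

The two notions differ in which energy is compared with the barrier. The NLT condition uses the energy of the pattern, a point that the learning rule cannot choose. The AGS condition uses the energy of a nearby point that the rule can choose. Our construction places that point within $O(n^2/m)$ flips of the barrier, where few other codewords compete with it. The dynamics started from that point stays within $\delta n$ of the pattern under every update order. We do not claim that the dynamics started from the pattern itself reaches the well.

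\section{Conclusion}

We determined how far the two capacities of \cite{Sto24} can be raised within pairwise networks. The NLT capacity is bounded by an absolute constant, uniformly in the radius. The AGS capacity is infinite for every error tolerance. For $n\leq m\leq n^{6/5}$, the best product of the number of patterns and the depth of their wells is $n^2$, up to a factor of order $\log(2m/n)$.

Several points remain open. We have not closed this logarithmic gap, and the constant $A$ given by our proof is very large. The construction uses nonzero thresholds. It also solves a nearest codeword problem, so it is not known to be efficient. It would be interesting to know whether a polynomial time learning rule has unbounded AGS capacity.

\end{document}
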